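# Online Crowd Learning with Small Misreports: Trading Truthfulness for Regret under Majority Voting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform that cannot verify solutions can still ask workers for their accuracy levels and pay them for agreeing with the majority. Huang, Yu, Huang, and Berry define the platform's regret as the Kolmogorov distance between the empirical distribution of these reports and the true accuracy distribution. For $N$ workers and $T$ time slots they give an $O(\sqrt{\ln T/T})$ bound, and they leave other convergence rates open. We show that small misreports can cancel sampling noise, and we determine by how much.**

**Suppose that the accuracy density is bounded above and away from zero and, as in their model, is known to the workers but not to the platform. If misreports are at most $\sigma$, with $\sigma$ below a constant, then every reporting strategy has expected regret**
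$$\Omega\Big(\min\Big\{\frac1{\sqrt{NT}},\ \frac{\sigma^{-1}+\sqrt N}{NT}\Big\}\Big).$$
**For a known horizon and a reward cap high enough to induce effort, we construct a majority-voting mechanism that publishes a histogram of past reports and meets this bound, up to a constant factor and an additive $O(\min\{N,\ln T\}/(NT))$. It does so in every exact, sequentially rational equilibrium with truthful task solutions, and such an equilibrium exists. At the misreport level allowed by Huang et al., the bounds match. The optimal regret there is $\Theta\big(1/(N\sqrt{T\ln T})+1/(T\sqrt N)\big)$, which is asymptotically smaller than the regret of truthful reporting.**

## I. Introduction

### A. Motivations

Platforms for labeling, sensing, and peer review often have no ground truth. A common remedy is to pay a worker a *consistency reward* when his solution agrees with the majority. The right reward depends on the distribution $F$ of the workers' accuracy levels, which the platform must learn.

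Huang et al. [1], [2] study this problem, following work of Liu and Chen [3] on learning effort costs. Each time slot has three periods:

1) *Period I*: Each worker announces an accuracy level.
2) *Period II*: The platform sets the consistency rewards.
3) *Period III*: Each worker decides whether to exert effort and whether to submit his solution truthfully.

The platform wants the empirical distribution of the announcements to be close to $F$. Theorem 1 of [1] states that there is an approximate equilibrium whose misreports in slot $t$ are $O(\sqrt{\ln t/t})$. Theorem 2 of [1] adds these misreports to the sampling error and obtains regret $O(\sqrt{\ln T/T})$. The rates achievable by other reward designs are left to future work.

One might expect the best rate to be $(NT)^{-1/2}$, the rate of truthful reporting. However, the workers in [1] know $F$. A worker who sees that too many earlier reports lie just below his accuracy can shade his report upward and remove some of the sampling error. We should still keep such misreports small, so that each report describes its sender and a mistaken belief about $F$ does little harm. This raises two questions:

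- How small can the regret be when misreports have size at most $\sigma$?
- Can a platform that does not know $F$ induce the right misreports, paying only consistency rewards?

The idea that lies can help comes from Jurca and Faltings [4] and from the *helpful reporting* of the peer truth serum [5]. In those works, untruthful votes on a finite answer set move a public histogram toward the true distribution. Our subject is the optimal rate as a function of the size of the lies.

The closest quantitative results are in discrepancy theory. Dwivedi et al. [6] reject each arriving point with probability at most $\sigma$ and reach Kolmogorov error $O(\ln^3 n/(\sigma n))$ after $n$ points. By monotone transport, their rule can be turned into one that moves each point by $O(\sigma)$. At $\sigma=\sqrt{\ln n/n}$, however, their bound is weaker than that of leaving the sample alone. Smirnov and Vershynin [7] replace $O(m)$ points offline and reach error $1/m$, and Lei [8] studies budgets on deletions. These works have one obedient controller. We obtain a leading term with no logarithm and a matching lower bound, for $N$ self-interested workers who move simultaneously.

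### B. Key Contributions

The results below assume a density bounded above and away from zero. The mechanisms also need a known horizon and a sufficient reward cap (Assumption 2).

- *A lower bound for all mechanisms*: If the expected misreports are at most a sufficiently small $\sigma$, the expected regret is at least a constant times
$$\rho(\sigma)=\min\Big\{\frac1{\sqrt{NT}},\ \frac{\sigma^{-1}+\sqrt N}{NT}\Big\}.\tag{1}$$
- *A nearly matching mechanism*: When the workers know $F$, we attain $O(\rho(\sigma)+\min\{N,\ln T\}/(NT))$ in every exact, sequentially rational equilibrium with truthful task solutions. This is optimal up to constants if $\sigma\le1/\ln T$, if $N\ge\ln^2T$, or if $N$ is bounded.
- *The attainable convergence rates*: For fixed $N$ and workers who know $F$, expected regret $\rho_T$ is attainable with vanishing misreports exactly when $T\rho_T\to\infty$.
- *Protection against a wrong belief*: If the workers' common belief is at Kolmogorov distance $\delta$ from $F$, our regret bound grows by only $O(\min\{\delta,\sigma\})$.

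Section II gives the model and Section III the mechanism. Sections IV and V treat the workers and the platform. Section VI compares rates, and Section VII concludes. All proofs are in the Appendix, and none uses a result of [1].

## II. Model

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N\ge2$ workers and $T\ge2$ slots, with one binary task per slot. Write $n=NT$. In slot $t$, worker $i$ privately learns his accuracy $p_{i,t}\in[p^{\rm high},1]$.

With effort ($e=1$, at cost $c>0$), his estimate is correct with probability $p_{i,t}$. Without effort ($e=0$), it is correct with probability $p^{\rm low}$. The constants $c$ and $1/2<p^{\rm low}<p^{\rm high}<1$ are public. Given the accuracies and efforts, errors are independent. The worker also chooses whether to submit his estimate ($v=1$) or its opposite ($v=-1$).

*2) Accuracy Reports:* We rescale accuracy to the *type*
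$$\theta_{i,t}=\frac{p_{i,t}-p^{\rm high}}{1-p^{\rm high}}\in[0,1],$$
and write $r_{i,t}\in[0,1]$ for the report on the same scale. Types are i.i.d. with distribution function $F$.

**Assumption 1.** *$F$ has a density $f$ with $0<a\le f\le b$ on $[0,1]$.*

The platform knows none of $F$, $a$, and $b$. The workers commonly believe that types are i.i.d. from $G$, a continuous and strictly increasing distribution function on $[0,1]$ with $G(0)=0$. The model of [1] is the case $G=F$.

Reports within a slot are simultaneous. A report may depend on earlier slots, on the worker's current type, and on randomness independent of the types.

*3) Payoffs:* Worker $i$ receives $R_{i,t}\in[0,R^{\max}]$ if he agrees with the majority of the other workers or if they tie. He maximizes his expected total reward minus his total effort cost.

Consider $N-1$ independent answers of accuracy $p^{\rm low}$. Let $A_0$ and $B_0$ be the probabilities that a strict majority of them is right and wrong, respectively. Put $\kappa=A_0-B_0>0$.

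**Assumption 2.** *$R^{\max}>R_0:=c/\big(\kappa(p^{\rm high}-p^{\rm low})\big)$.*

Thus the largest reward makes effort worthwhile for every type, even when nobody else exerts effort.

### B. Interactions between Workers and Platform

The platform commits to a randomized rule that computes rewards from the reports received so far. We also let it publish a histogram of earlier reports, which the mechanism of [1] does not do.

Let $H_t(x)$ count the reports in slots $1,\dots,t$ that are at most $x$. With $\|\cdot\|$ denoting the supremum norm, the regret of [1] at horizon $T$ is
$$\mathrm{Reg}=\|H_T/n-F\|.\tag{2}$$

**Definition 1.** *(Sincere equilibrium) A strategy profile is a sincere equilibrium if every worker always chooses $v=1$, and at each of his information sets his continuation strategy is optimal among all strategies, including those with $v=-1$. Beliefs about the unobserved past may be arbitrary off the path of play. Fresh types are always believed to be i.i.d. from $G$.*

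When $G=F$, such a profile is an $\epsilon$-BNE in the sense of [1] with $\epsilon=0$. Some restriction on solution reporting is needed, since a worker whose peers all submit coin flips has no stake in his own accuracy.

**Problem 1.** *(Reward Design with Tolerance $\sigma$) Choose a mechanism, independent of $F$ and $G$, that has a sincere equilibrium and satisfies $|r_{i,t}-\theta_{i,t}|\le\sigma$ almost surely in every sincere equilibrium. Minimize the largest $\mathbb E[\mathrm{Reg}]$ over these equilibria and over $F$ satisfying Assumption 1.*

We ask for a guarantee in every sincere equilibrium because a constant reward already makes workers indifferent among all reports.

## III. Online Crowd Balancing Mechanism

Fix $\sigma\in[n^{-1/2},1]$ and set
$$m=\big\lceil\max\{2/\sigma,\sqrt N\}\big\rceil,\qquad h=1/m,\qquad x_k=kh,\qquad \tau=T-1.\tag{3}$$
The *cells* are $C_1=[0,x_1]$ and $C_j=(x_{j-1},x_j]$ for $2\le j\le m$. The *load* $L_{j,t}$ is the number of reports in $C_j$ during slots $1,\dots,t$.

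In slot $t\le\tau$, an interior point $x_k$ is a *gate* if $k\equiv t\pmod 2$, and a *wall* otherwise. The walls cut $[0,1]$ into *blocks*. A block consists of two cells joined by a gate, or of a single end cell. Walls will keep misreports small. Gates will let surplus reports move between cells, and their alternation lets a surplus travel any distance over time.

> **Mechanism 1** Online Crowd Balancing Mechanism
>
> **initialization:** form the cells by (3), with all loads zero;
>
> **for** $t=1,\dots,T$ **do**
>
> - **Step 1 (Collecting Reports):** Publish the loads $L_{j,t-1}$ and collect the reports $r_{i,t}$.
> - **Step 2 (Scoring Reports):** Compute $(y_{i,t},z_{i,t})$ by (4) if $t<T$, and by (7) if $t=T$.
> - **Step 3 (Drawing Rewards):** Draw and announce the rewards by the lottery below, then pay them by majority voting.
>
> **end for**

In **Step 2**, each worker gets two numbers $y,z$, which Step 3 converts into a payoff proportional to $\theta y+z$. For $t<T$, let
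$$y_{i,t}=h\sum_{\text{walls }x_k<r_{i,t}}1,\qquad z_{i,t}=-h\sum_{\text{walls }x_k<r_{i,t}}x_k.\tag{4}$$
This rewards a worker for naming the block that contains his type, and it is constant within each block.

The choice within a block is decided by a smaller score, settled in the last slot. For $t<T$, $r\in C_j$, and $w\in[0,1]$, define
$$\begin{aligned}S_t(r,w)={}&\mathbb 1\{x_{j-1}\text{ is a gate}\}\Big(H_{t-1}(x_{j-1})-N(t-1)\mathbb 1\{w\le x_{j-1}\}\Big)\\&+\int_{x_{j-1}}^{r}\Big(\frac{L_{j,t-1}+1}{N\tau}-\mathbb 1\{x_{j-1}<w\le x\}\Big)dx.\end{aligned}\tag{5}$$
When $w$ is a fresh type, the first term favors the side of the gate that has too few reports. The second term leads the workers to fill each cell from left to right.

A forward-looking worker might create an imbalance in order to be paid for repairing it later. To remove this incentive, we subtract a neighbor's score. With worker indices taken modulo $N$, let
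$$d_{i,t}=\mathbb 1\{r_{i,t},r_{i+1,t}\text{ share a block}\}\big(S_t(r_{i,t},r_{i+1,T})-S_t(r_{i+1,t},r_{i+1,T})\big).\tag{6}$$
In the last slot, set
$$y_{i,T}=r_{i,T},\qquad z_{i,T}=-\frac{r_{i,T}^2}{2}+\omega\sum_{t<T}d_{i,t},\qquad \omega=\frac{h^2}{20nT}.\tag{7}$$
Since $|S_t|\le n$, we always have $y_{i,t}\in[0,1]$ and $|z_{i,t}|\le2$.

In **Step 3**, the platform uses the constants
$$\alpha=1-A_0+\kappa p^{\rm low},\qquad\beta=1-A_0+\kappa p^{\rm high},\qquad\gamma=\kappa(1-p^{\rm high}),$$
$$R_H=(R_0+R^{\max})/2,\qquad\eta=\min\{R^{\max}-R_H,\ \alpha c/4\}.$$
It fixes any $\pi\in(0,1/(N+1)]$ and draws one of the following outcomes.

1) For each $i$, with probability $\pi$: worker $i$ is offered $R_H+\eta y_{i,t}$, and everyone else is offered $c$.
2) With probability $\pi$: every worker $i$ is offered $c+\eta(\gamma z_{i,t}-\beta y_{i,t})/\alpha$.
3) With the remaining probability: everyone is offered $R_H$.

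The design uses several standard tools: quadratic and quantile scores [9], scoring against a peer's report [10], scoring relative to a competitor [11], and screening by lotteries over contracts [12].

## IV. Worker Decisions

We begin with Period III.

**Proposition 1.** *Let Assumption 2 hold, and apply Step 3 to any $y_{i,t}\in[0,1]$ and $|z_{i,t}|\le2$. All rewards lie in $[0,R^{\max}]$. If the others choose $v=1$, a worker's current payoff is uniquely maximized by $(e,v)=(1,1)$ when his reward is at least $R_H$, and by $(0,1)$ otherwise.*

*If all workers act this way, then worker $i$'s expected payoff in the slot, given all types and reports, is*
$$\lambda(\theta_{i,t}y_{i,t}+z_{i,t}),\qquad\lambda=\pi\eta\gamma>0,\tag{8}$$
*plus a function of the current types alone.*

When $\pi$ is small, all workers therefore exert effort on almost every task.

To describe Period I, define the *excess* $D_t(x)=H_t(x)-NtG(x)$. Define the *target* of cell $j$ in slot $t$ as the unique $g_{j,t}\in C_j$ with
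$$G(g_{j,t})=\min\Big\{G(x_{j-1})+\frac{L_{j,t-1}+1}{N\tau},\ G(x_j)\Big\}.\tag{9}$$

**Theorem 1.** *Under Assumption 2, Mechanism 1 has a sincere equilibrium. In every sincere equilibrium, the following hold almost surely.*

1) *In slot $T$, every worker reports his type.*
2) *In slot $t<T$, every worker reports the target of a cell in the block containing his type.*
3) *If that block has a gate $x_k$, he chooses the right cell when $D_{t-1}(x_k)>1$ and the left cell when $D_{t-1}(x_k)<-1$.*

*In particular, $|r_{i,t}-\theta_{i,t}|\le2h\le\sigma$ for all $i,t$.*

The platform never computes an excess or a target. The workers compute both from the published loads and their belief.

## V. Platform's Reward Design

We first bound the regret of Mechanism 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $n^{-1/2}\le\sigma\le1$, and put $\delta=\|G-F\|$. In every sincere equilibrium of Mechanism 1,*
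$$\mathbb E[\mathrm{Reg}]\le C\Big(\frac{\sigma^{-1}+\sqrt N+\min\{N,\ln T\}}{NT}+\min\{\delta,\sigma\}\Big),\tag{10}$$
*where $C$ depends only on $a$ and $b$.*

The next result applies to every mechanism and every strategy profile, whether or not it is an equilibrium. It constrains the misreports only in expectation.

**Theorem 3.** *Let $F$ have a density at most $b$, and let $0\le\sigma\le1/(12b)$. Suppose that $\mathbb E|r_{i,t}-\theta_{i,t}|\le\sigma$ for all $i$ and all $t>T/2$. Then, with $1/0=\infty$,*
$$\mathbb E[\mathrm{Reg}]\ge\frac1{34NT}\min\Big\{\sqrt{NT},\ \max\Big\{\sqrt N,\frac1{24b\sigma}\Big\}\Big\}.\tag{11}$$

The two terms in the maximum have different causes. The last $j$ types add noise of order $\sqrt j$ to the counts, while their misreports can remove only $O(\sigma j)$. Taking $j$ of order $\sigma^{-2}$ leaves an error of order $1/\sigma$. The term $\sqrt N$ arises because the workers in the last slot cannot see one another's types.

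**Corollary 1.** *Let Assumptions 1 and 2 hold, with $G=F$ and $0<\sigma\le1/(12b)$. The value of Problem 1 is $\Omega(\rho(\sigma))$ and $O(\rho(\sigma)+\min\{N,\ln T\}/n)$, with constants depending only on $a,b$. Hence it is $\Theta(\rho(\sigma))$ if $\sigma\le1/\ln T$, if $N\ge\ln^2T$, or if $N$ is bounded.*

The design problem as posed in [1] places no constraint on misreports. Its optimal order follows from the same reward lottery.

**Proposition 2.** *Under Assumptions 1 and 2 with $G=F$, there is a mechanism that has a sincere equilibrium and gives $\mathrm{Reg}\le2/(NT)$ almost surely in every sincere equilibrium. No collection of reports has $\mathrm{Reg}<1/(2NT)$.*

In that mechanism, all but two reports say nothing about their senders. Corollary 1 measures the cost of keeping every report informative.

## VI. Comparison of Convergence Rates

**Corollary 2.** *Let Assumptions 1 and 2 hold with $G=F$.*

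1) *For large $T$, the optimal expected regret subject to $|r_{i,t}-\theta_{i,t}|\le\sqrt{\ln t/t}$ for all $t\ge2$ is, uniformly in $N$,*
$$\Theta\Big(\frac1{N\sqrt{T\ln T}}+\frac1{T\sqrt N}\Big).\tag{12}$$
2) *Fix $N$ and a positive sequence $\rho_T$. Expected regret at most $\rho_T$ is attainable for all large $T$, with tolerances $\sigma_T\to0$, if and only if $T\rho_T\to\infty$.*

The table compares these rates for $N\le T/\ln T$.

| Reporting | Misreport in slot $t$ | Regret |
|---|---|---|
| Bound stated in [1] | $O(\sqrt{\ln t/t})$ | $O(\sqrt{\ln T/T})$ |
| Truthful | $0$ | $\Theta(1/\sqrt{NT})$ |
| Mechanism 1 | at most $\sqrt{\ln T/T}$ | $\Theta(1/(N\sqrt{T\ln T}))$ |
| Proposition 2 | unrestricted | $\Theta(1/(NT))$ |

**Impact of the crowd size.** In this range, Mechanism 1 improves the bound of [1] by a factor of order $N\ln T$. It improves on truthful reporting by a factor of order $\sqrt{N\ln T}$.

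**Impact of gaps in the distribution.** The lower bound on the density cannot simply be dropped. Suppose that $F$ gives no mass to $[x-\sigma,x+\sigma]$ and that all misreports are at most $\sigma$. No report then crosses $x$, so Lemma 1 in Appendix D gives $\mathbb E[\mathrm{Reg}]\ge F(x)(1-F(x))/(2\sqrt n)$. For small $\sigma$, this covers the two-point distributions simulated in [1].

## VII. Conclusion

For densities bounded above and away from zero, informed workers can use small misreports to beat the sampling rate, and consistency rewards can induce them to do so. Our bounds match up to constants at the tolerance of [1] and throughout the ranges in Corollary 1.

The lower bound concerns the empirical regret (2), and does not apply to arbitrary estimators built from the reports. The upper bound is for a known final time and for exact equilibria. The weight $\omega$ is polynomially small, and we make no claim about all approximate equilibria. It remains to decide whether the term $\min\{N,\ln T\}$ can be removed, and to find the optimal rate without a known horizon.

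## Appendix

### A. Proof of Proposition 1

We have $0<\beta,\gamma\le1$, so $|\gamma z-\beta y|\le3$. Every reward therefore lies in $[c/4,7c/4]$ or in $[R_H,R^{\max}]$. Since $R_H>R_0>2c$, all rewards are feasible.

Fix the other workers' types and efforts. Let $A$ and $B$ be the probabilities that a strict majority of them is right and wrong. Each has accuracy at least $p^{\rm low}$, so $A\ge A_0$ and $B\le B_0$. A worker whose submission is correct with probability $q$ is paid with probability
$$q(1-B)+(1-q)(1-A)=1-A+q(A-B),$$
where $\kappa\le A-B\le1$.

Choosing $v=-1$ replaces $q>1/2$ by $1-q$, which is strictly worse. With $v=1$, effort raises the expected reward by $R(A-B)(p_{i,t}-p^{\rm low})$. This is below $c$ when $R\le2c$ and above $c$ when $R>R_0$. The claim about actions follows.

Efforts thus depend only on the outcome of the lottery. Reports affect worker $i$'s payoff only in his own outcome of kind 1) and in outcome 2). In both, nobody else exerts effort, and he is paid with probabilities $\beta+\gamma\theta_{i,t}$ and $\alpha$, respectively. The part of his payoff that depends on reports is
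$$\pi\eta y(\beta+\gamma\theta_{i,t})+\pi\eta(\gamma z-\beta y)=\lambda(\theta_{i,t}y+z).\qquad\blacksquare$$

### B. Proof of Theorem 1

Let $\bar S_t(r)=\int S_t(r,w)\,dG(w)$. For $r\in C_j$,
$$\bar S_t(r)=\mathbb 1\{x_{j-1}\text{ is a gate}\}D_{t-1}(x_{j-1})+\int_{x_{j-1}}^r\Big(\frac{L_{j,t-1}+1}{N\tau}-G(x)+G(x_{j-1})\Big)dx.$$
This function depends on the past only through the published loads. The integrand is strictly decreasing and starts positive. So the unique maximizer on $C_j$ is $g_{j,t}$, where the integral lies in $[0,h]\subseteq[0,1]$. Hence $\bar S_t$ attains its maximum on every block, and every maximizer is a target obeying rule 3).

Fix a sincere equilibrium. We show by backward induction that at every information set:

- Period III actions are those of Proposition 1;
- reports in slot $T$ are truthful;
- reports in slot $t<T$ maximize $\bar S_t$ on the worker's own block, except that a type lying on a wall may use either adjacent block.

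In slot $T$, Proposition 1 determines Period III. Worker $i$'s last report enters his payoff only through $\lambda(\theta r-r^2/2)$, since (6) uses his neighbor's last report. He therefore reports $r=\theta$.

Let $t<T$, and assume the claim for later slots. Then $r_{i+1,T}$ is a fresh type. In worker $i$'s expectations, we may thus replace $S_s$ by $\bar S_s$ in each $d_{i,s}$. For $s>t$ the resulting term is zero, because two workers in one block both maximize $\bar S_s$ there. All other future payoffs have expectations independent of the history.

Consequently, Period III actions in slot $t$ do not affect the worker's future expected payoff, and Proposition 1 determines them. In Period I, a worker of type $\theta$ maximizes
$$h\sum_{\text{walls }x_k<r}(\theta-x_k)+\omega\,\mathbb E\big[\mathbb 1\{r,r'\text{ share a block}\}(\bar S_t(r)-\bar S_t(r'))\big],\tag{13}$$
where $r'$ is his neighbor's simultaneous report. We analyze (13) in three steps.

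First, its second term varies by at most $4n\omega<h^2/4$. A type at distance at least $h/4$ from the ends of its block loses at least $h^2/4$ in the first term by leaving the block. Such a type stays, whatever the worker's information. Hence $r'$ falls in every block with positive probability.

Second, it follows that on each block, (13) is a strictly increasing affine function of $\bar S_t(r)$. Every worker therefore reports a maximizer of $\bar S_t$ on whichever block he chooses.

Third, this also holds for the neighbor. So the second term of (13) is zero at the maximizers of every block, and the first term alone decides among blocks. It is strictly largest on the block containing $\theta$, unless $\theta$ is a wall, in which case the two adjacent blocks tie. This completes the induction. Types lie on walls with probability zero, so 1)–3) follow.

For existence, let every worker act as in Proposition 1, report truthfully in slot $T$, and otherwise report the smallest maximizer of $\bar S_t$ on his own block. The calculations above show that no deviation at a single decision is profitable, even for a worker who knows all earlier slots. There are finitely many stages, so backward induction excludes all other deviations. $\blacksquare$

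### C. Proof of Theorem 2

Let $K_t(x)=\sum_{s\le t}\sum_i(\mathbb 1\{\theta_{i,s}\le x\}-F(x))$. For any $j$ of the types, let $U_j$ be the supremum norm of the corresponding centered count. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [13] states that $\mathbb P(U_j>u)\le2e^{-2u^2/j}$ for all $u>0$. Integrating gives
$$\mathbb E U_j^4\le j^2,\qquad \mathbb EU_j\le\sqrt j.\tag{14}$$
Put $\mu=ah/8$. From (3) we have $h\le\sigma/2$, $Nh\le m$, and $m\le3\sqrt n$. Also $a\le1$.

*1) Large belief error.* Suppose $\delta>\mu$. Every report is within $2h$ of its type, so $\mathrm{Reg}\le\|K_T\|/n+2bh$. By (14), $\mathbb E[\mathrm{Reg}]\le(3+2b)h$. Since $h\le\min\{8\delta/a,\sigma\}$, this proves (10). From now on assume $\delta\le\mu$, so that $\delta=\min\{\delta,\sigma\}$.

*2) Three statistics of the types.* Let $\nu_t(j)$ be the number of slot-$t$ types in $C_j$. It is binomial with mean between $ahN$ and $bhN$. List the types of slots $\tau,\tau-1,\dots,1$ in that order, and let $U_j$ refer to the first $j$ of them. Define
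$$M=\max_{t\le\tau,\ j\le m}\nu_t(j),\qquad Z=\max_{0\le j\le N\tau}(U_j-\mu j),$$
$$Y=\max_{j\le m,\ q\in\{0,1\},\ 0\le\ell\le\tau}\ \sum_{\substack{\tau-\ell<t\le\tau\\ t\equiv q\ (\mathrm{mod}\ 2)}}\Big(\frac{ahN}2-\nu_t(j)\Big).$$

Since $\mathbb Ee^{\nu_t(j)}\le e^{2bhN}$, Jensen's inequality gives $\mathbb EM\le\ln(mT)+2bhN$. Also $1\le M\le N$. Therefore
$$\mathbb EM\le\ln m+2bm+\min\{N,\ln T\}.\tag{15}$$

Next, $\mathbb Ee^{-\nu_t(j)}\le e^{-(1-1/e)ahN}\le e^{-ahN/2}$. For fixed $j$ and $q$, the exponential of the sum in $Y$ is thus a nonnegative supermartingale in $\ell$, starting at 1. Its maximal inequality and a union bound give $\mathbb P(Y>u)\le2me^{-u}$. Hence
$$\mathbb EY\le1+\ln(2m).\tag{16}$$

Finally, $(U_j)$ is a nonnegative submartingale. By Doob's inequality and (14), $\mathbb P(\max_{j\le J}U_j>u)\le J^2/u^4$. If $Z>u>0$, then $U_j>u+\mu j$ for some $j$. Choose the integer $q\ge0$ with $2^qu\le u+\mu j<2^{q+1}u$. Then $j\le2^{q+1}u/\mu$ and $U_j>2^qu$. It follows that
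$$\mathbb P(Z>u)\le\sum_{q\ge0}\frac{(2^{q+1}u/\mu)^2}{(2^qu)^4}=\frac{16}{3\mu^2u^2}.$$
Integrating the minimum of this bound and 1 yields
$$\mathbb EZ\le5/\mu=40m/a.\tag{17}$$

*3) The excess at grid points.* We use the last-passage argument familiar from Lindley's analysis of queues [14]. Fix $0<k<m$. For $t\le\tau$, write
$$D_t(x_k)-D_{t-1}(x_k)=K_t(x_k)-K_{t-1}(x_k)+N(F-G)(x_k)+\xi_t,$$
where $\xi_t$ is the net number of slot-$t$ workers who cross $x_k$ leftward.

By Theorem 1, $\xi_t=0$ when $x_k$ is a wall, and $|\xi_t|\le M$ always. When $x_k$ is a gate,
$$\xi_t=-\nu_t(k)\ \text{ if }D_{t-1}(x_k)>1,\qquad \xi_t=\nu_t(k+1)\ \text{ if }D_{t-1}(x_k)<-1.$$

Let $s$ be the last time in $\{0,\dots,\tau\}$ with $D_s(x_k)\le1$, and put $\ell=\tau-s$. Then $\xi_t=-\nu_t(k)$ in every gate slot with $s+2\le t\le\tau$. Allowing $2M$ for slot $s+1$, we obtain
$$D_\tau(x_k)\le1+2M+U_{N\ell}+\mu N\ell-\sum_{\substack{s<t\le\tau\\ t\equiv k\ (\mathrm{mod}\ 2)}}\nu_t(k).$$
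The sum has at least $(\ell-1)/2$ terms, so it is at least $2\mu N(\ell-1)-Y$. Also $U_{N\ell}\le Z+\mu N\ell$. These bounds hold simultaneously for all $\ell$, so the randomness of $s$ causes no difficulty.

The same argument applies to $-D_\tau(x_k)$, using $\nu_t(k+1)$. Since $D_\tau(0)=D_\tau(1)=0$, we get
$$\max_{0\le k\le m}|D_\tau(x_k)|\le1+2M+2\mu N+Y+Z.\tag{18}$$

*4) The excess inside a cell.* Let $x_{j-1}<x<x_j$ and $u=N\tau(G(x)-G(x_{j-1}))$. By (9), $g_{j,t}\le x$ exactly when $L_{j,t-1}+1\le u$. Loads never decrease, so this holds precisely for $t\le t^*$, for some $t^*\in\{0,\dots,\tau\}$. Thus
$$D_\tau(x)=D_\tau(x_{j-1})+L_{j,t^*}-u.$$

A cell receives at most $2M$ reports per slot, so $L_{j,t^*}\le u+2M$. If $t^*<\tau$, then $L_{j,t^*}>u-1$. If $t^*=\tau$, then $H_\tau(x)=H_\tau(x_j)$, and so $D_\tau(x)\ge D_\tau(x_j)$. In all cases,
$$\|D_\tau\|\le\max_k|D_\tau(x_k)|+2M.\tag{19}$$

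*5) The last slot.* Reports in slot $T$ are truthful, so
$$H_T-nF=D_\tau+N\tau(G-F)+(K_T-K_\tau).$$
Combining (14)–(19) with $2\mu N\le m$ gives
$$n\,\mathbb E[\mathrm{Reg}]\le C'\big(m+\min\{N,\ln T\}\big)+n\delta+\sqrt N,$$
where $C'$ depends only on $a,b$. Since $m\le3/\sigma+\sqrt N$, this proves (10). $\blacksquare$

### D. Proof of Theorem 3

We use a standard fourth-moment estimate.

**Lemma 1.** *Let $X$ be a sum of $j\ge1$ independent Bernoulli variables, and let $V=\mathrm{Var}\,X$. Then $\mathbb E|X-d|\ge V/(2\sqrt j)$ for every real $d$.*

*Proof.* Assume $V>0$. Let $X'$ be an independent copy of $X$, and put $W=X-X'$. This is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Hence $\mathbb EW^2=2V$ and $\mathbb EW^4\le2V+12V^2$. By Hölder's inequality and $V\le j/4$,
$$2\,\mathbb E|X-d|\ge\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{2V}{\sqrt{1+6V}}\ge\frac V{\sqrt j}.\qquad\blacksquare$$

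Let $\chi_{i,t}(x)=|\mathbb 1\{r_{i,t}\le x\}-\mathbb 1\{\theta_{i,t}\le x\}|$. For $t>T/2$,
$$\mathbb E\int\chi_{i,t}\,dF=\mathbb E|F(r_{i,t})-F(\theta_{i,t})|\le b\sigma.\tag{20}$$
We also use $n\,\mathrm{Reg}\ge\int|H_T-nF|\,dF$ and $\int F(1-F)\,dF=1/6$.

*1) The last $\ell$ slots.* Let $1\le\ell\le\lceil T/2\rceil$ and $j=N\ell$. Replacing the last $j$ reports by their types changes $H_T(x)$ by at most the sum of the corresponding $\chi_{i,t}(x)$. After the replacement, the count is $H_{T-\ell}(x)$ plus an independent $\mathrm{Binomial}(j,F(x))$ variable. Applying Lemma 1 conditionally on $H_{T-\ell}(x)$ gives
$$\mathbb E|H_T(x)-nF(x)|\ge\frac{\sqrt j}2F(x)(1-F(x))-\sum_{t>T-\ell}\sum_i\mathbb E\chi_{i,t}(x).$$
Integrating and using (20),
$$n\,\mathbb E[\mathrm{Reg}]\ge\sqrt j/12-b\sigma j.\tag{21}$$

*2) The last slot.* Condition on everything before slot $T$ and on any shared randomness. The $N$ last reports are then independent. Let $q_i(x)$ be the conditional probability that $r_{i,T}\le x$.

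The conditional law of each type is still $F$, so $\mathbb E|q_i(x)-F(x)|\le\mathbb E\chi_{i,T}(x)$. The function $q(1-q)$ is 1-Lipschitz on $[0,1]$. Lemma 1 and (20) therefore give
$$n\,\mathbb E[\mathrm{Reg}]\ge\frac1{2\sqrt N}\sum_i\mathbb E\int q_i(1-q_i)\,dF\ge\frac{\sqrt N}2\Big(\frac16-b\sigma\Big)\ge\frac{\sqrt N}{24}.\tag{22}$$

*3) Choosing $\ell$.* Put $J=(24b\sigma)^{-2}$. If $J<N$, then (22) implies (11). Otherwise, take the largest $\ell\le\lceil T/2\rceil$ with $N\ell\le J$. Then $j\ge\min\{n,J\}/2$ and $b\sigma j\le\sqrt j/24$. So (21) gives $n\,\mathbb E[\mathrm{Reg}]\ge\sqrt{\min\{n,J\}}/34$, which is (11). $\blacksquare$

### E. Proofs of the Corollaries and Proposition 2

*Corollary 1.* Theorem 3 gives the lower bound. If $\sigma\ge n^{-1/2}$, then $(\sigma^{-1}+\sqrt N)/n\le2\rho(\sigma)$, and Theorems 1 and 2 give the upper bound.

If $\sigma<n^{-1/2}$, apply Step 3 with $(y,z)=(r,-r^2/2)$ in every slot. By Proposition 1 and backward induction, a sincere equilibrium exists, and all reports in any such equilibrium are truthful. By (14), the expected regret is at most $n^{-1/2}=\rho(\sigma)$. $\blacksquare$

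*Corollary 2.* For 1), run Mechanism 1 with $\sigma=\sqrt{\ln T/T}$. For $T\ge4$, this is at most $\sqrt{\ln t/t}$ whenever $2\le t\le T$. Since $\ln T=O(1/\sigma)$, Theorem 2 gives the upper bound. Theorem 3 with $\sigma=\sqrt{2\ln T/T}$ gives the lower bound.

For 2), Theorem 3 shows that $T\,\mathbb E[\mathrm{Reg}]\to\infty$ whenever $\sigma_T\to0$. Conversely, suppose $T\rho_T\to\infty$, and take $\sigma_T=\max\{n^{-1/2},(T\rho_T)^{-1/2}\}$. Then $\sigma_T\to0$, and Theorem 2 gives $T\,\mathbb E[\mathrm{Reg}]=O(\sqrt{T\rho_T})=o(T\rho_T)$. $\blacksquare$

*Proposition 2.* Number all reports other than $r_{1,T}$ and $r_{2,T}$ by $j=1,\dots,n-2$. Put $w_1=r_{2,T}$, and $w_i=r_{1,T}$ for $i\ge2$. If report $j$ belongs to worker $i$ and has value $r$, give it the score
$$\frac1T\int_0^r\Big(\frac jn-\mathbb 1\{w_i\le x\}\Big)dx.$$
Let $Q_i$ be the total score of worker $i$, so that $|Q_i|\le1$. Apply Step 3 with $y=z=0$ before slot $T$. In slot $T$, use $(r_{i,T},\,Q_i-r_{i,T}^2/2)$ for $i\in\{1,2\}$, and $(0,Q_i)$ for the other workers.

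As in Appendix B, workers 1 and 2 report truthfully in slot $T$. The expected score of report $j$ is then $T^{-1}\int_0^r(j/n-F(x))\,dx$, whatever the history. Its unique maximizer is $F^{-1}(j/n)$. Backward induction shows that these reports, with the actions of Proposition 1, form a sincere equilibrium and occur in every sincere equilibrium.

The number of numbered reports at most $x$ is $\min\{\lfloor nF(x)\rfloor,n-2\}$, which lies in $[nF(x)-2,\,nF(x)]$. The two remaining reports add at most 2. Hence $\mathrm{Reg}\le2/n$.

Finally, $H_T/n$ always has a jump of at least $1/n$, while $F$ is continuous. So $\mathrm{Reg}\ge1/(2n)$. $\blacksquare$
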